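\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newcommand{\E}{\text{E}}
\newcommand{\Prob}{\text{P}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}.}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf Within One Jump of Grenander: Maximum Likelihood for a Poisson Driven Cox Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Walker obtained the exact likelihood of a Cox process with intensity $\beta_0+wY(t)$, where $Y$ is a hidden Poisson process with rate $\gamma(t)$, and fitted polynomials to $\gamma$. We ask what happens when this likelihood, for a single path and known $\beta_0$ and $w$, is maximized with no restriction on $\gamma$. The likelihood is log-concave in $\gamma$ for every data set. Among bounded translation invariant shot noise kernels on the line, only single steps and constants have this property. There is a unique maximizing mean measure, and its fitted intensity is always within one jump $w$ of the Grenander estimator, truncated below at $\beta_0$. If $\gamma(t)\sim ct^d$ with $d>-1/2$, the estimated mean function attains the minimax rate at interior times of a growing window. Its limit law is normal for $d<1$, Chernoff for $d>1$, and a convolution of the two for $d=1$.
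\end{abstract}

\section{Introduction}

The likelihood of a Cox process is an average of Poisson likelihoods over an unobserved intensity. In a shot noise model this intensity is
\begin{equation}
\label{shot}
\beta(t)=\beta_0+\sum_i f(t-s_i),
\end{equation}
where the $(s_i)$ form a Poisson process with rate $\gamma$; see \cite{moller2003}. The average can be written as a sum over partitions of the observed events, as in \cite{beraha2025}, but such a sum says little about the shape of the likelihood or the location of its maximum.

\cite{wang2023} studied the step kernel $f(t)=w\mathbf 1(t\ge0)$, for which $\beta(t)=\beta_0+wY(t)$ with $Y$ a Poisson process. They found a recursion for the likelihood of one path on $[0,T]$. Holding $\beta_0$ and $w$ fixed, they took $\gamma$ to be a polynomial of low degree and sampled its coefficients with a Metropolis algorithm. Step kernels also underlie well known priors for monotone hazard rates; see \cite{dykstra1981} and \cite{ho2006}, who describe the posterior for a given law of the latent process.

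Our question is what this likelihood selects when the polynomial restriction is removed. There are two reasons to expect a difficult answer. First, the likelihood is not linear in $\gamma$, so the argument which gives concavity for mixtures \citep{lindsay1983} does not apply. Second, no choice of $\gamma$ can concentrate the latent process on a prescribed increasing path. If $Y(t)$ has mean $\Gamma(t)=\int_0^t\gamma(s)\,ds$, then it has standard deviation $\Gamma(t)^{1/2}$.

The answer is nevertheless simple. With $\beta_0$ and $w$ fixed, the likelihood is log-concave in $\gamma$ (Theorem 1), and this fails for every bounded kernel in (\ref{shot}) other than a single step or a constant (Theorem 2). There is exactly one maximizer $\hat\Gamma$ among measures, and polynomial fits converge to it as their degree grows (Theorem 3). The main result, Theorem 4, locates it. For every data set and every $t<T$,
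\begin{equation}
\label{main}
-\frac12\ \le\ \hat\Gamma(t)-\frac{\{\tilde\beta(t)-\beta_0\}_+}{w}\ \le\ 1,
\end{equation}
and neither constant can be improved. Here $\tilde\beta$ is the Grenander estimator of a non-decreasing Poisson intensity \citep{grenander1956,boswell1966}, which takes no account of the latent process. So the likelihood averages over fluctuations of order $\Gamma(t)^{1/2}$, yet the averaging moves the estimate by at most one latent jump.

The bound gives access to asymptotics for a single long path. Suppose $\gamma(t)\sim ct^d$ with $d>-1/2$, and let $t$ be a fixed fraction of $T$. For $d<1$ the estimator $\hat\Gamma(t)$ is, to first order, as accurate as if $Y$ had been observed. For $d>1$ no estimator is, and $\hat\Gamma(t)$ attains the slower minimax rate (Theorems 5 and 6). The constant, linear and higher degree examples of \cite{wang2023} therefore belong to three different regimes.

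Several tools come from elsewhere. Theorem 1 uses the stable and hyperbolic polynomials of \cite{bbl2009} and \cite{garding1959}; for the wider theory of log-concave polynomials see \cite{branden2020}. Stability is proved along a differential recursion, a method used in combinatorics by \cite{haglund2012}, and a special case is the theorem of \cite{harper1967} that Bell polynomials have real zeros. For deterministic monotone functions, the limit law of \cite{chernoff1964} was obtained for the Grenander estimator by \cite{rao1969}, and \cite{durot2007} treats the $L_p$ error for a Poisson intensity. Once (\ref{main}) is available, our asymptotic arguments adapt those of \cite{groeneboom1985}, \cite{kim1990} and \cite{zhang2002} to a random intensity. We know of no earlier result on the concavity or the unrestricted maximizer of this marginal likelihood.

Section~\ref{model} sets up the likelihood and the Grenander estimator. Section~\ref{shape} treats log-concavity, Section~\ref{mle} the maximizer, and Section~\ref{convergence} its asymptotics. Section~\ref{illustration} gives exact examples. The longer proofs are collected in the Appendix.

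\section{Model and Background}
\label{model}

Throughout, $\beta_0\ge0$ and $w>0$ are known and $b=\beta_0/w$. Let $Y$ be a Poisson process with finite mean measure $\Gamma$ on $[0,T)$, and write $Y(t)$ and $\Gamma(t)$ for the masses of $[0,t]$. Given $Y$, the observed process $X$ is Poisson with intensity $\beta(t)=\beta_0+wY(t)$. We list its events in ascending order, $0<t_1<\cdots<t_M<T$, and put $t_{M+1}=T$. The marginal likelihood is
$$L(\Gamma)=\E\left[\prod_{i=1}^M\beta(t_i)\,\exp\left\{-\int_0^T\beta(t)\,dt\right\}\right].$$
When $\Gamma$ has a density $\gamma$ this is the likelihood of \cite{wang2023}. We allow atoms so that the supremum is attained; Theorem 3 shows that they do not increase it. If $M=0$ the maximizer is $\hat\Gamma=0$ and we set $\tilde\beta=0$, so we may assume $M\ge1$.

Let $I_1=[0,t_1]$, $I_j=(t_{j-1},t_j]$ for $2\le j\le M$, and $I_{M+1}=(t_M,T)$. Weighting the law of a Poisson process by $\prod_i e^{-K(s_i)}$ multiplies its total mass by $\exp\{-\int(1-e^{-K})\,d\Gamma\}$ and changes its mean measure to $e^{-K}\Gamma$. With $K(s)=w(T-s)$ this gives
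\begin{equation}
\label{lik}
L(\Gamma)=w^Me^{-\beta_0T}\,F_M(a)\,\exp\left\{-\int\left(1-e^{-w(T-s)}\right)\Gamma(ds)\right\},
\end{equation}
where $a_j=\int_{I_j}e^{-w(T-s)}\,\Gamma(ds)$ and
$$F_m(a_1,\ldots,a_m)=\E\prod_{i=1}^m(b+N_1+\cdots+N_i)$$
for independent Poisson variables $N_j$ with means $a_j$. For $G$ of polynomial growth, $\E[N_jG(N)]=a_j(1+\partial_j)\E[G(N)]$, where $\partial_j=\partial/\partial a_j$. Hence $F_0=1$ and
\begin{equation}
\label{rec}
F_m=(b+a_1+\cdots+a_m)\,F_{m-1}+\sum_{j<m}a_j\,\partial_jF_{m-1}.
\end{equation}
So $F_m$ is a polynomial of degree $m$ with non-negative coefficients, and its terms of top degree sum to $\prod_{i\le m}(a_1+\cdots+a_i)$. On $[0,\infty)^M$, $F_M$ is positive exactly on the convex set $\mathcal D=\{a\ge0:b+a_1>0\}$.

The Grenander estimator $\tilde\beta$ is the right derivative of the greatest convex minorant of $s\mapsto X(s-)$ on $[0,T]$. It vanishes before $t_1$, and for $t_i\le t<t_{i+1}$ it is given by
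\begin{equation}
\label{minmax}
\tilde\beta(t)=\max_{1\le j\le i}\ \min_{i<k\le M+1}\ \frac{k-j}{t_k-t_j}
=\min_{i<k\le M+1}\ \max_{1\le j\le i}\ \frac{k-j}{t_k-t_j}.
\end{equation}

\section{Shape of the Likelihood}
\label{shape}

\subsection{Log-concavity}

A polynomial is called stable if it does not vanish when all its arguments have positive imaginary part. We need two known results.
\begin{description}
\item[(A)] If $F$ is stable, of degree $n$ and has non-negative coefficients, then $F^H(z_0,z)=z_0^nF(z/z_0)$ is stable \citep[Theorem 4.5]{bbl2009}.
\item[(B)] Let $P$ be a real homogeneous polynomial with $P(e)>0$, and suppose $\zeta\mapsto P(\zeta e+v)$ has only real zeros for every real vector $v$. Then the component $\mathcal C$ of $\{P\ne0\}$ which contains $e$ is an open convex cone, and $\zeta\mapsto P(\zeta x+v)$ has only real zeros for every $x\in\mathcal C$ and real $v$ \citep{garding1959}.
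\end{description}

\head{Lemma 1} Every $F_m$ is stable.

\head{Proof} Suppose $F_{m-1}$ is stable and let $z_1,\ldots,z_m$ have positive imaginary parts. By (A), the polynomial $p(z_0)=F_{m-1}^H(z_0,z_1,\ldots,z_{m-1})$ has no zero in the open upper half plane, and $p(1)=F_{m-1}(z)\ne0$. Therefore $p'(1)/p(1)$, which is the sum of $1/(1-\zeta)$ over the zeros $\zeta$, has non-positive imaginary part. By (\ref{rec}) and Euler's identity for homogeneous polynomials,
$$\frac{F_m(z)}{F_{m-1}(z)}=b+z_1+\cdots+z_m+(m-1)-\frac{p'(1)}{p(1)}.$$
The right side has positive imaginary part, so $F_m(z)\neq0$. \done

It follows that along any line the marginal likelihood factors into $M$ real linear terms, as the likelihood of a fully observed Poisson process does.

\head{Theorem 1} For every data set, $\log L$ is concave in $\Gamma$, and $\log F_M$ is strictly concave on $\mathcal D$. Moreover, let $L(\Gamma)>0$ and let $\xi$ be a measurable function with values in a compact interval $J$ containing $0$. Then there are $\rho_1,\ldots,\rho_M\in J$ such that, whenever $1+\theta\xi\ge0$,
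$$\frac{L((1+\theta\xi)\Gamma)}{L(\Gamma)}=\exp\left\{-\theta\int\xi(s)\left(1-e^{-w(T-s)}\right)\Gamma(ds)\right\}\prod_{i=1}^M(1+\theta\rho_i).$$

\noindent See the Appendix for the proof.

\medskip
In particular, suppose $\gamma$ is linear in a vector of coefficients which has a normal prior, restricted to $\gamma\ge0$. Then the posterior is log-concave, and so has no secondary modes. This covers the polynomial models of \cite{wang2023} in every degree.

\subsection{Other Kernels}

Let $L_f(\gamma)$ be the likelihood of the model (\ref{shot}), with both the latent points and the observations on $[0,T]$. Two events are enough to separate the step kernel from the alternatives.

\head{Theorem 2} Fix $\beta_0\ge0$ and a bounded measurable $f:\mathbb R\to[0,\infty)$. The following are equivalent.
\begin{description}
\item[(i)] For every $T$ and every data set, $L_f$ is log-concave on the non-negative integrable functions $\gamma$.
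\item[(ii)] For every $T$ and almost every data set with two events, $L_f$ is log-concave on the polynomials which are positive on $[0,T]$.
\item[(iii)] Almost everywhere, $f$ is a constant multiple of the indicator of a half line or of $\mathbb R$.
\end{description}
If $f$ vanishes on $(-\infty,0)$ and (iii) fails, then there are $T$, polynomials $\gamma_+$ and $\gamma_-$ positive on $[0,T]$, and a non-empty open set of data sets with two events, for which
$$L_f\left((\gamma_++\gamma_-)/2\right)<\min\{L_f(\gamma_+),\,L_f(\gamma_-)\}.$$

\noindent See the Appendix for the proof.

\medskip
Thus with an exponentially decaying kernel, however slow the decay, the likelihood can have two local maxima on a segment of polynomials.

\section{The Maximum Likelihood Estimator}
\label{mle}

\subsection{Existence and Uniqueness}

For $g\in[0,\infty)^M$, let $\Gamma_g=\sum_{j}g_j\,\delta_{t_j}$.

\head{Theorem 3} The likelihood has a unique maximizer $\hat\Gamma$ among finite measures on $[0,T)$, and it has the form $\Gamma_{\hat g}$. The supremum of $L$ over positive polynomial densities equals $L(\hat\Gamma)$. If $L(\Gamma_n)\to L(\hat\Gamma)$, then $\Gamma_n(t)\to\hat\Gamma(t)$ for every $t<T$.

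\head{Proof} Given $\Gamma$, put $g_j=\int_{I_j}e^{-w(t_j-s)}\,\Gamma(ds)$ for $j\le M$. Then $\Gamma$ and $\Gamma_g$ have the same vector $a$, and (\ref{lik}) gives
$$L(\Gamma)=L(\Gamma_g)\,e^{-R(\Gamma)},\qquad R(\Gamma)=\sum_{j=1}^{M+1}\int_{I_j}\left(1-e^{-w(t_j-s)}\right)\Gamma(ds).$$
Here $R(\Gamma)\ge0$, with equality only if $\Gamma=\Gamma_g$. The function $g\mapsto L(\Gamma_g)$ is a polynomial times $\exp\{-\sum_jg_j(1-e^{-w(T-t_j)})\}$, so it is continuous and vanishes at infinity. By Theorem 1 it is strictly log-concave where positive. It therefore has a unique maximizer $\hat g$.

Spreading each mass $\hat g_j$ uniformly over $(t_j-\epsilon,t_j)$ gives densities whose likelihoods tend to $L(\hat\Gamma)$ as $\epsilon\to0$. These densities are $L^1$ limits of positive polynomials, and (\ref{lik}) is continuous in $L^1$. This proves the second claim.

If $L(\Gamma_n)\to L(\hat\Gamma)$, the corresponding vectors $g$ tend to $\hat g$ and $R(\Gamma_n)\to0$. Hence $\Gamma_n(I_j)\to\hat g_j$ for $j\le M$, and $\Gamma_n(I_j\cap[0,t])\to0$ whenever $j\le M+1$ and $t<t_j$. The last claim follows. \done

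\subsection{Comparison with the Grenander Estimator}

The idea is to insert one extra latent point, and to measure the effect of moving it from one event time to the next. Fix $g$ with $L(\Gamma_g)>0$. Under $\Gamma_g$, the variables $S_i=Y(t_i)$ have independent Poisson increments with means $g_i$. Put
$$\tau_i=w(t_{i+1}-t_i),\qquad \phi_i(y)=(b+y)\,e^{-\tau_iy},$$
and define the positive numbers
$$Z_j=\E\left[\prod_{i<j}\phi_i(S_i)\prod_{i=j}^M\phi_i(S_i+1)\right],\qquad j=1,\ldots,M+1.$$
With $Z=Z_{M+1}$ we have $L(\Gamma_g)=w^Me^{-\beta_0T}Z$. Let
$$\mu_j=Z^{-1}\,\E\left[(b+S_j)\prod_{i=1}^M\phi_i(S_i)\right],$$
which is the mean of $b+Y(t_j)$ given the data.

\head{Lemma 2} For $j=1,\ldots,M$ there is $\nu_j>0$ such that
$$\frac{Z_j}{Z_{j+1}}=e^{-\tau_j}\left(1+\frac1{\nu_j}\right)\qquad\text{and}\qquad\mu_j-1\le\nu_j\le\mu_j.$$

\head{Proof} Call a non-negative sequence log-concave if $c_y^2\ge c_{y-1}c_{y+1}$ and it has no internal zeros. This property is preserved by pointwise products, by convolution \citep{keilson1971}, and by the binomial convolution $\sum_k\binom yk c_kc'_{y-k}$ \citep{walkup1976}. For integers $y\ge0$, define
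$$u_j(y)=\E\left[\mathbf 1(S_j=y)\prod_{i<j}\phi_i(S_i)\right],\qquad v_j(y)=e^{-\tau_jy}\,\E\prod_{i>j}\phi_i(y+S_i-S_j).$$
Let $p_j$ be the Poisson mass function with mean $g_j$. Then $u_1=p_1$, $v_M(y)=e^{-\tau_My}$, and
$$u_{j+1}=(u_j\phi_j)*p_{j+1},\qquad v_j(y)=e^{-\tau_jy}\sum_{n\ge0}p_{j+1}(n)\,(b+y+n)\,v_{j+1}(y+n).$$
By induction, $y!\,u_j(y)$ and $v_j(y)$ are log-concave. Also $v_j(y)>0$ for $y\ge1$. Dropping the subscript on $u$ and $v$, we have
$$Z_j=\sum_y(b+y+1)\,u(y)\,v(y+1),\qquad Z_{j+1}=e^{\tau_j}\sum_y(b+y)\,u(y)\,v(y+1).$$
So the stated identity holds, where $\nu_j$ and $\mu_j$ are the means of $b+y$ under the respective mass functions
$$q(y)\propto u(y)\,v(y+1)\qquad\text{and}\qquad\pi(y)\propto(b+y)\,u(y)\,v(y).$$

Reweighting a distribution by a non-decreasing function cannot lower its mean. Now $\pi$ is $q$ reweighted by $(b+y)v(y)/v(y+1)$, which is non-decreasing since $v$ is log-concave. Hence $\nu_j\le\mu_j$.

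For the other bound, if $g_1=\cdots=g_j=0$ then $\nu_j=\mu_j=b$. Otherwise $u(y)>0$ for all $y\ge1$. The shifted mass function $q(y-1)$ is then $\pi$ reweighted by the function which is $0$ at $y=0$ and equals
$$\frac{y}{b+y}\cdot\frac{(y-1)!\,u(y-1)}{y!\,u(y)}\qquad\text{for }y\ge1.$$
Both factors are non-decreasing, so $\nu_j+1\ge\mu_j$. \done

Define $\psi(z)=w/(e^{w/z}-1)$ for $z>0$, and $\psi(0)=0$.

\head{Theorem 4} For every data set and every $t\in[0,T)$,
\begin{equation}
\label{band}
\max\left\{\beta_0,\ \psi(\tilde\beta(t))\right\}\ \le\ \beta_0+w\hat\Gamma(t)\ \le\ \max\left\{\beta_0,\ \psi(\tilde\beta(t))+w\right\}.
\end{equation}
Consequently (\ref{main}) holds, and its constants $-1/2$ and $1$ are the best which are valid for all data sets and all $\beta_0$. Under the fitted model, the mean of $Y(t)$ given the data is $\hat\Gamma(t)$.

\head{Proof} With $S_0=0$, two standard identities for the Poisson distribution give
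$$\frac{\partial Z}{\partial g_j}=Z_j-Z,\qquad \E\left[(S_j-S_{j-1})\prod_i\phi_i(S_i)\right]=g_jZ_j.$$
Take $g=\hat g$. By the first identity,
\begin{equation}
\label{kkt}
Z_j\le Z,\quad\text{with equality if }\hat g_j>0\text{ or }j=M+1.
\end{equation}
By the second, $S_j-S_{j-1}$ has mean $\hat g_j$ given the data. This proves the last claim, and shows that $\mu_j=b+\hat\Gamma(t_j)$. Multiplying the ratios in Lemma 2 gives, for $j<k$,
\begin{equation}
\label{tele}
\sum_{l=j}^{k-1}\log\left(1+\frac1{\nu_l}\right)=w(t_k-t_j)+\log\frac{Z_j}{Z_k}.
\end{equation}
Both $\hat\Gamma$ and $\tilde\beta$ vanish before $t_1$ and are constant on each $[t_i,t_{i+1})$, so it is enough to take $t=t_i$.

For the lower bound, let $k$ be the first index above $i$ with $\hat g_k>0$, or $M+1$ if there is none. Then $Z_j\le Z_k$ for all $j$, by (\ref{kkt}), and $\nu_l\le\mu_l\le\mu_i$ for all $l<k$. So (\ref{tele}) and (\ref{minmax}) give
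$$\log\left(1+\frac1{\mu_i}\right)\le\min_{j\le i}\frac{w(t_k-t_j)}{k-j}\le\frac{w}{\tilde\beta(t_i)}.$$
That is, $w\mu_i\ge\psi(\tilde\beta(t_i))$.

The upper bound is immediate if $\hat\Gamma(t_i)=0$ or $\mu_i\le1$. Otherwise let $j$ be the last index up to $i$ with $\hat g_j>0$. Then $Z_j\ge Z_k$ for all $k$, and $\nu_l\ge\mu_l-1\ge\mu_i-1$ for all $l\ge j$. So
$$\log\left(1+\frac1{\mu_i-1}\right)\ge\max_{k>i}\frac{w(t_k-t_j)}{k-j}\ge\frac{w}{\tilde\beta(t_i)}.$$
That is, $w\mu_i\le\psi(\tilde\beta(t_i))+w$, which proves (\ref{band}).

Finally, (\ref{main}) follows from $z-w/2\le\psi(z)\le z$. The example in Section~\ref{one} shows that its constants are sharp. \done

\section{Convergence Results}
\label{convergence}

In this section $Y$ has a locally integrable rate $\gamma$ on $[0,\infty)$, and $\hat\Gamma$ is computed from one path of $X$ on $[0,T]$.

\subsection{A Finite Sample Bound}

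\head{Lemma 3} For every $\gamma$ and $0<h\le\min(t,T-t)$,
$$\E\,|\hat\Gamma(t)-Y(t)|\le1+\Gamma(t+h)-\Gamma(t-h)+4\left\{\frac{b+\Gamma(t+h)}{wh}\right\}^{1/2}.$$

\head{Proof} Take the linear piece of the convex minorant which has slope $\tilde\beta(t)$. The graph of $X(\cdot-)$ lies above its extension and touches it at both ends. Writing $X[s,s')$ for the number of events in $[s,s')$, it follows that
$$\inf_{t<s\le T}\frac{X[t-h,s)}{s-t+h}\le\tilde\beta(t)\le\sup_{0\le s\le t}\frac{X[s,t+h)}{t+h-s}.$$
Condition on $Y$. Before $t+h$, the process $X$ can be embedded in a homogeneous Poisson process of rate $\beta(t+h)$. After $t-h$, it contains one of rate $\beta(t-h)$. For a homogeneous process $\Pi$ of rate $\ell$, the ratio $\Pi(s)/s$ is a reverse martingale, so Doob's $L^2$ inequality gives $\E\sup_{s\ge h}|\Pi(s)/s-\ell|\le2(\ell/h)^{1/2}$. Hence
$$\E\left[\,|\tilde\beta(t)-\beta(t)|\mid Y\right]\le\beta(t+h)-\beta(t-h)+4\{\beta(t+h)/h\}^{1/2}.$$
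By (\ref{main}), $|\hat\Gamma(t)-Y(t)|\le1+|\tilde\beta(t)-\beta(t)|/w$. Now average over $Y$ and use Jensen's inequality. \done

\subsection{Limit Distribution}

From here on we assume that
\begin{equation}
\label{growth}
\lim_{s\to\infty}\gamma(s)/s^d=c\in(0,\infty),\qquad d>-1/2,\qquad t=\kappa T\ \text{ with }\kappa\in(0,1)\text{ fixed}.
\end{equation}
This includes every polynomial rate with a positive leading coefficient. Let $W$ be a standard two-sided Brownian motion. The minimizer $\mathbb V$ of $W(v)+v^2$ is almost surely unique, and its law, Chernoff's distribution, is continuous and symmetric. Let $\mathbb G$ be standard normal and independent of $\mathbb V$, and put
$$r=\{4\,\Gamma(t)\,\gamma(t)/w\}^{1/3}.$$

\head{Theorem 5} Under (\ref{growth}), as $T\to\infty$,
$$\left(\frac{Y(t)-\Gamma(t)}{\Gamma(t)^{1/2}},\ \frac{\hat\Gamma(t)-Y(t)}{r}\right)\stackrel d\rightarrow(\mathbb G,\mathbb V).$$
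Consequently,
\begin{align*}
\{\hat\Gamma(t)-\Gamma(t)\}/\Gamma(t)^{1/2}&\stackrel d\rightarrow\mathbb G&&\text{for }d<1,\\
\{\hat\Gamma(t)-\Gamma(t)\}/t&\stackrel d\rightarrow(c/2)^{1/2}\,\mathbb G+(2c^2/w)^{1/3}\,\mathbb V&&\text{for }d=1,\\
\{\hat\Gamma(t)-\Gamma(t)\}/r&\stackrel d\rightarrow\mathbb V&&\text{for }d>1.
\end{align*}

\noindent See the Appendix for the proof.

\subsection{Minimax Rate}

If $Y$ were observed, $Y(t)$ would estimate $\Gamma(t)$ with error of order $T^{(d+1)/2}$. The larger error for $d>1$ cannot be avoided by using a different estimator. Let $\mathcal G$ be the class of rates $\gamma^*$ with $\gamma/2\le\gamma^*\le2\gamma$, and write $\Gamma^*$ for the corresponding mean function.

\head{Theorem 6} Under (\ref{growth}), both
$$\sup_{\gamma^*\in\mathcal G}\E_{\gamma^*}|\hat\Gamma(t)-\Gamma^*(t)|\qquad\text{and}\qquad\inf_{U}\sup_{\gamma^*\in\mathcal G}\E_{\gamma^*}|U-\Gamma^*(t)|$$
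are of exact order $T^{\max\{(d+1)/2,\ (2d+1)/3\}}$. The infimum is over all estimators $U$ based on the path of $X$ on $[0,T]$.

\medskip
\noindent See the Appendix for the proof.

\section{Illustrations}
\label{illustration}

The band (\ref{band}) requires only a convex minorant, which takes $O(M)$ operations for ordered data. We compare it with the exact maximizer in two cases which can be solved by hand.

\subsection{One Event}
\label{one}

Let $M=1$ and $\tau=w(T-t_1)$, so that $\tilde\beta(t_1)=w/\tau$. The likelihood is proportional to $(b+g_1e^{-\tau})\exp\{-g_1(1-e^{-\tau})\}$, and so
$$\hat\Gamma(t_1)=e^{\tau}\left(\frac1{e^\tau-1}-b\right)_+.$$
For $b=0$ the upper bound in (\ref{band}) is attained. The middle term of (\ref{main}) is then $1/(1-e^{-\tau})-1/\tau$, which tends to $1$ as $\tau\to\infty$. For $b=1/(e^\tau-1)$ the lower bound is attained. The middle term is then $1/(e^\tau-1)-1/\tau$, which tends to $-1/2$ as $\tau\to0$.

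\subsection{Two Events}

Let $M=2$ and $\beta_0=0$, so that $F_2=a_1(a_1+a_2+1)$. Solving the likelihood equations gives
$$\hat\Gamma(t_1)=\frac1{1-e^{-\tau_1}},\qquad\hat\Gamma(t_2)=\frac1{1-e^{-\tau_2}}+1-e^{\tau_2},$$
provided the second value exceeds the first. For $w=1$, $t_1=1$, $t_2=2$ and $T=2.2$ we obtain the following.
\begin{center}
\begin{tabular}{cccc}
\hline
$t$ & $\tilde\beta(t)$ & Band (\ref{band}) & $\hat\Gamma(t)$\\
\hline
1 & 1 & $[0.582,\ 1.582]$ & 1.582\\
2 & 5 & $[4.517,\ 5.517]$ & 5.295\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

For known $\beta_0$ and $w$, fitting the Poisson driven Cox process is a concave problem, and its unrestricted solution is determined to within one latent jump by a classical isotonic estimator. The solution is atomic, so estimating $\gamma$ itself still requires smoothing or a parametric form.

Fixing $\beta_0$ is needed for Theorem 1, since $F_2(a_1,0)=(b+a_1)^2+a_1$ is not jointly log-concave in $(b,a_1)$. Log-concavity extends at once to independent replicates of $X$, but Theorem 4 concerns a single path. We leave open the behaviour of the estimator with replicates, and the estimation of $w$.

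\newpage
\section*{Appendix}

\noindent\textbf{Proof of Theorem 1}. By Lemma 1 and (A), $P=F_M^H$ is stable. For $e=(1,\ldots,1)$ and real $v$, the real polynomial $\zeta\mapsto P(\zeta e+v)$ has no zeros in the upper half plane, so all its zeros are real. Thus (B) applies. The cone $\mathcal C$ contains every $x\ge0$ with $P(x)>0$, because $P$ is positive on the segment from $x$ to $e$. In particular it contains $(1,a)$ for all $a\in\mathcal D$, and it contains $x_0=(0,1,\ldots,1)$.

Let $a\in\mathcal D$ and $\eta\in\mathbb R^M$, and apply (B) with $x=(1,a)$ and $v=(0,\eta)$. By homogeneity, there are real $\rho_1,\ldots,\rho_M$ with
\begin{equation}
\label{factor}
F_M(a+\theta\eta)=F_M(a)\prod_{i=1}^M(1+\theta\rho_i).
\end{equation}
The second derivative of $\log F_M(a+\theta\eta)$ at $\theta=0$ is therefore $-\sum_i\rho_i^2$.

Suppose this is zero. Then $P$ is a positive constant on the line $x+\mathbb Rv$, so the line lies in $\mathcal C$. Hence $v$ and $-v$ lie in the closure of $\mathcal C$. As $\mathcal C$ is an open convex cone, it then contains the line $x_0+\mathbb Rv$. So
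$$P(x_0+\theta v)=\prod_{i=1}^M\{i+\theta(\eta_1+\cdots+\eta_i)\}$$
has no real zero, which forces $\eta=0$. Thus $\log F_M$ is strictly concave on $\mathcal D$. In (\ref{lik}) both $a$ and the exponent are linear in $\Gamma$, so $\log L$ is concave.

For the product formula, use (\ref{factor}) with $\eta_j=\int_{I_j}\xi(s)e^{-w(T-s)}\,\Gamma(ds)$. If some $\rho_i$ were outside $J$, then $\theta=-1/\rho_i$ would satisfy $1+\theta\xi\ge\epsilon$ for some $\epsilon>0$. Then $a+\theta\eta\ge\epsilon a$ would lie in $\mathcal D$, whereas (\ref{factor}) gives $F_M(a+\theta\eta)=0$. \done

\head{Proof of Theorem 2} Put $K(s)=\int_0^Tf(t-s)\,dt$ and $\alpha=e^{-K}\gamma$. Suppose (iii) holds. The case $f=0$ is trivial, so let $f=w\mathbf 1_A$ with $w>0$. The sets $(t_i-A)\cap[0,T]$ are nested. Arrange them in increasing order, and let $a_j$ be the integral of $\alpha$ over the $j$th set minus its predecessor. As in (\ref{lik}), $L_f$ is a constant times $F_M(a)$ times the exponential of a linear function of $\gamma$. So (i) follows from Theorem 1. Clearly (i) implies (ii).

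Now suppose (iii) fails. We first show that, for some $\delta\ge0$, the product $f\cdot f(\cdot+\delta)$ is not almost everywhere equal to a linear combination of its two factors. Assume the contrary. Taking $\delta=0$ shows that $f=w\mathbf 1_A$, where $w>0$ and $A$ has positive measure. For small $\delta>0$, the sets $A$ and $A'=A-\delta$ meet in positive measure, and
$$\mathbf 1_{A\cap A'}=p\,\mathbf 1_A+q\,\mathbf 1_{A'}$$
for some $p$ and $q$. If both $A\setminus A'$ and $A'\setminus A$ had positive measure, we would have $p=q=0$, which is impossible. So $f(\cdot+\delta)-f$ has one sign almost everywhere. The same sign occurs along a sequence $\delta\downarrow0$, so the distributional derivative of $f$ has one sign. Then $f$ agrees almost everywhere with a monotone function and (iii) holds, a contradiction.

Fix such a $\delta$. The pairs $(p,q)$ which represent the product on $[-\ell,\ell]$ form affine subspaces of $\mathbb R^2$. These decrease with $\ell$ and have empty intersection, so one of them, with $\ell>\delta$, is empty. Take $t_1=\ell$, $t_2=\ell+\delta$ and any $T\ge2\ell$, and write $f_i(s)=f(t_i-s)$. Then $f_1f_2$ is not in the span of $f_1$ and $f_2$ in $L^2[0,T]$. With all integrals over $[0,T]$, the likelihood for two events is
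$$L_f(\gamma)=e^{-\beta_0T}\,Q(\alpha)\exp\left\{-\int(e^K-1)\,\alpha\right\},$$
where
$$Q(\alpha)=\left(\beta_0+\int f_1\alpha\right)\left(\beta_0+\int f_2\alpha\right)+\int f_1f_2\,\alpha.$$
This expression is jointly continuous in $(t_1,t_2)$ and $\gamma\in L^1$, and we use it also when $t_1=t_2$.

Let $\xi_0$ be $f_1f_2$ minus its orthogonal projection on the span of $f_1$ and $f_2$. It is bounded and orthogonal to both, and $\int f_1f_2\,\xi_0>0$. We can therefore choose a constant $k$ so that, with $\xi=1+k\xi_0$, the term of $Q(1+\theta\xi)$ linear in $\theta$ vanishes. Then
$$Q(1+\theta\xi)=Q(1)+\theta^2\int f_1\int f_2,$$
and both integrals are positive. For small $\theta>0$, the functions $\gamma_\pm=e^K(1\pm\theta\xi)$ are positive and
$$L_f\left((\gamma_++\gamma_-)/2\right)^2<L_f(\gamma_+)\,L_f(\gamma_-).$$
By continuity, this strict inequality remains true when $\gamma_\pm$ are replaced by positive polynomials close to them in $L^1$, for all $(t_1,t_2)$ in a neighbourhood. That neighbourhood contains a non-empty open set with $t_1<t_2$. So (ii) fails.

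If $f$ vanishes on $(-\infty,0)$, then $f_1$ and $f_2$ vanish on $(t_2,T]$, and $K(s)=\int_0^{T-s}f$. Take $T$ large enough that $K$ is positive just to the right of $t_2$. Adding a suitable multiple of $\mathbf 1_{(t_2,T]}$ to $\xi$ makes $\int(e^K-1)\,\xi=0$ and leaves $Q(1+\theta\xi)$ unchanged. Then $L_f(\gamma_+)$ and $L_f(\gamma_-)$ both exceed the value at the midpoint, and the same approximation gives the last claim. \done

\head{Proof of Theorem 5} Put $h=r/\gamma(t)$ and $\sigma^2=w\Gamma(t)h$. The definition of $r$ gives $wrh=2\sigma$. By (\ref{growth}),
$$\Gamma(t)\sim\frac{c\,t^{d+1}}{d+1},\qquad r\asymp t^{(2d+1)/3},\qquad h\asymp t^{(1-d)/3}.$$
Thus $r\to\infty$, $\sigma\to\infty$, $h/t\to0$ and $r/\Gamma(t)\to0$. Also $\{\Gamma(t+hv)-\Gamma(t)\}/r\to v$ for each real $v$. Hence, in probability,
\begin{equation}
\label{lln}
\frac{Y(t)}{\Gamma(t)}\to1,\qquad\frac{Y(T)}{\Gamma(T)}\to1,\qquad\frac{Y(t+hv)-Y(t)}{r}\to v.
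\end{equation}
Any sequence $T\to\infty$ has a subsequence along which (\ref{lln}) holds almost surely for all rational $v$, and so, by monotonicity, locally uniformly in $v$. We work along this subsequence and condition on such a path of $Y$.

Fix $z\in\mathbb R$. For $t+hv\in[0,T]$, define
$$V_T(v)=\sigma^{-1}\left[X((t+hv)-)-X(t-)-\{\beta(t)+wrz\}\,hv\right],$$
and let $\hat v$ be its largest minimizer. By the definition of the convex minorant,
\begin{equation}
\label{switch}
\tilde\beta(t)\le\beta(t)+wrz\quad\text{if and only if}\quad\hat v>0.
\end{equation}
Write $V_T=D_T+W_T$, where $D_T$ is the conditional mean,
$$D_T(v)=2\int_0^v\left\{\frac{Y(t+hs)-Y(t)}{r}-z\right\}ds.$$
This function is convex and tends to $v^2-2zv$ locally uniformly. The process $W_T$ is a centred Poisson process with jumps $1/\sigma$. Its variance per unit of $v$ is $\beta(t+hv)/\{w\Gamma(t)\}$. By (\ref{lln}) this tends to $1$ locally uniformly, and for large $T$ it is bounded on the whole domain by a constant $A$. So $V_T$ converges in distribution, uniformly on compact sets, to $W(v)+v^2-2zv$.

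Next we show that $\hat v$ is tight. Let $B>4|z|$. For large $T$ we have $D_T(\pm B)\ge B^2/2$, and convexity gives $D_T(v)\ge B|v|/2$ for $|v|\ge B$. As $V_T(0)=0$, the event $|\hat v|\ge B$ requires $|W_T(v)|\ge B|v|/2$ for some $|v|\ge B$. Kolmogorov's inequality on the ranges $2^lB\le|v|\le2^{l+1}B$ bounds its probability by
$$2\sum_{l\ge0}\frac{A\,2^{l+1}B}{(2^{l-1}B^2)^2}=\frac{32A}{B^3}.$$

Tight minimizers converge in distribution when the processes converge locally uniformly to a continuous limit which tends to infinity and has a unique minimizer \citep[Theorem 2.7]{kim1990}. Since $W$ has stationary increments, the minimizer of $W(v)+v^2-2zv$ is distributed as $z+\mathbb V$. So (\ref{switch}) gives
$$\Prob\left(\frac{\tilde\beta(t)-\beta(t)}{wr}\le z\ \Big|\ Y\right)\to\Prob(z+\mathbb V>0)=\Prob(\mathbb V\le z).$$
The original sequence was arbitrary, so this convergence holds in probability as $T\to\infty$.

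The variable $\{Y(t)-\Gamma(t)\}/\Gamma(t)^{1/2}$ is a function of $Y$ and is asymptotically standard normal. The two variables therefore converge jointly, with independent limits. Finally, (\ref{main}) gives
$$\left|\hat\Gamma(t)-Y(t)-\frac{\tilde\beta(t)-\beta(t)}{w}\right|\le1+b=o(r),$$
which proves the first statement. The three cases follow from $r/\Gamma(t)^{1/2}\asymp t^{(d-1)/6}$, together with $\Gamma(t)\sim ct^2/2$ and $r\sim(2c^2/w)^{1/3}t$ when $d=1$. \done

\head{Proof of Theorem 6} Keep $h=r/\gamma(t)$. The claimed order is that of $\Gamma(t)^{1/2}+r$. We have $\Gamma(t+h)-\Gamma(t-h)\sim2r$ and $\{\Gamma(t)/(wh)\}^{1/2}=r/2$. So Lemma 3 gives $\E_{\gamma^*}|\hat\Gamma(t)-Y(t)|=O(r)$, uniformly over $\mathcal G$. Also $\E_{\gamma^*}|Y(t)-\Gamma^*(t)|\le\{2\Gamma(t)\}^{1/2}$. This proves the upper bound.

For the lower bound we use Le Cam's two point method. Let $p$ and $p^*$ be the densities of $X$ under $\gamma$ and $\gamma^*$, with affinity $H=\int(pp^*)^{1/2}$. Since $\int\min(p,p^*)\ge H^2/2$, every estimator satisfies
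$$\E_\gamma|U-\Gamma(t)|+\E_{\gamma^*}|U-\Gamma^*(t)|\ge|\Gamma^*(t)-\Gamma(t)|\,H^2/2.$$
Two Poisson processes with intensities $\ell$ and $\ell^*$ have affinity $\exp\{-\frac12\int(\sqrt\ell-\sqrt{\ell^*})^2\}$. We use two alternatives, both of which lie in $\mathcal G$ for large $T$.

First take $\gamma^*=\{1+\Gamma(T)^{-1/2}\}\gamma$. The two laws of $Y$ on $[0,T]$ have affinity at least $e^{-1/8}$, and passing from $Y$ to $X$ cannot lower it. The difference $\Gamma^*(t)-\Gamma(t)$ is of order $\Gamma(t)^{1/2}$, so the minimax risk is at least of this order.

Next take
$$\gamma^*=\gamma+\tfrac14\gamma(t)\left\{\mathbf 1_{(t-h,\,t]}-\mathbf 1_{(t,\,t+h]}\right\}.$$
Then $\Gamma^*(t)-\Gamma(t)=r/4$, and $\Gamma^*=\Gamma$ outside $(t-h,t+h)$. Couple the latent processes as $Y(s)=\Pi(\Gamma(s))$ and $Y^*(s)=\Pi(\Gamma^*(s))$, for a single Poisson process $\Pi$ of unit rate. The intensities $\beta$ and $\beta^*$ agree outside the interval, and inside it both lie between $\beta(t-h)$ and $\beta(t+h)$. Hence
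$$\int_0^T\left(\sqrt\beta-\sqrt{\beta^*}\right)^2\le\frac{2h\,\{\beta(t+h)-\beta(t-h)\}^2}{4\beta(t-h)}.$$
By (\ref{lln}), the right side tends in probability to $2hwr^2/\Gamma(t)=8$. By the Cauchy--Schwarz inequality, $H$ is at least the expected affinity given $\Pi$, so $H\ge e^{-4}-o(1)$. The minimax risk is therefore also at least of order $r$. \done

\end{document}
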